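# Unknown MDP Symmetries and Homomorphic Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry of a Markov decision process induces a homomorphism onto a smaller abstract MDP, and an agent that is given the symmetry can learn at the rate of that smaller problem. We prove that the agent need not be given the symmetry. Suppose it is one of $N$ candidate groups, preserves the initial distribution, and has $C$ state-action orbits of equal size. Our algorithm then has regret $O\big(H^2\sqrt{CT\log(N|\mathcal S||\mathcal A|)}\big)$ over $T$ episodes of length $H$. The joint dependence on $C$, $T$ and $\log N$ is optimal up to a factor $\sqrt{\log C}$. For Lipschitz MDPs with continuous states and actions, the symmetry may be any unknown closed subgroup of a compact group of isometries. If its orbits have codimension $d$, in a volumetric sense, the regret is $\widetilde O(T^{(d+1)/(d+2)})$, and this exponent is optimal even when the group is known. Counterexamples show that the guarantee fails for very small orbits, for non-invariant initial distributions, and for homomorphisms that do not come from a symmetry.

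## 1 Introduction

MDP homomorphisms formalize the idea that a large decision problem may be a small one in disguise, and symmetries are their principal source [3]. Rezaei-Shoshtari et al. [1] and Panangaden et al. [2] carried the notion over to continuous states and actions, and proved that a given homomorphism preserves values and policy gradients. They also learned the map together with the policy and observed gains in sample efficiency. Their theorems do not explain these gains, because the theorems assume that the map is available. Recent sample complexity bounds for symmetric MDPs also assume that the group is known [6, 7]. This paper removes that assumption by addressing three questions.

**Can an agent learn at the rate of the abstract MDP without knowing the symmetry?** We prove a regret bound in which the number of state-action pairs is replaced by the inverse relative size $C$ of the smallest orbit. For orbits of equal size, $C$ is the number of abstract state-action pairs. The size of the actual MDP and the number of candidate groups appear only inside a logarithm. The bound holds for every number of episodes and needs no simulator, exploratory policy, or completeness assumption.

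**Does the same hold in continuous control?** We extend the bound to Lipschitz MDPs, including deterministic ones, and to approximate symmetries. The exponent of the regret is governed by the dimension of the quotient. To find a near-optimal policy, the agent does not even need to know this dimension.

**What is the price of not knowing the symmetry?** We show that a factor $\sqrt{\log N}$ is unavoidable, up to $\sqrt{\log C}$. We also show that none of our three structural conditions can be dropped.

General methods for selecting among $N$ state abstractions have regret polynomial in $N$ [8]. This is prohibitive here, since natural families of groups are exponentially large or infinite. Guarantees for unknown symmetries exist for linear bandits [10], regression [12] and system identification [13], but none of these settings requires multi-step exploration. Our contributions are:

1. A regret bound for finite MDPs with an unknown symmetry (Theorem 1).
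2. Its extension to continuous MDPs, approximate symmetries, and all closed subgroups of a compact group (Theorems 2 and 3).
3. An algorithm that competes with any policy whose transitions form a mixture of known measures, at a cost logarithmic in the number of these measures (Theorems 4 and 5).
4. Lower bounds for the rate and for the conditions (Theorem 6).

To our knowledge, these are the first guarantees for reinforcement learning with an unknown symmetry that scale with the quotient and only logarithmically with the number of candidates. They are statistical guarantees, and we do not claim computational efficiency for large spaces.

## 2 Background

### 2.1 Markov Decision Processes

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, a horizon $H$, an initial distribution $\rho$, transition kernels $\tau_h$, and mean rewards $R_h$. We write $\mathcal Z=\mathcal S\times\mathcal A$. An episode starts at $s_1\sim\rho$. At step $h\le H$ the agent chooses $a_h$, receives a reward $r_h\in[0,1]$ with conditional mean $R_h(z_h)$, where $z_h=(s_h,a_h)$, and moves to $s_{h+1}\sim\tau_h(\cdot\mid z_h)$. The agent does not know $\rho$, $\tau_h$ or $R_h$.

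The value of a policy is $J(\pi)=\mathbb E_\pi\sum_h r_h$, and $J^*=\sup_\pi J(\pi)$. An agent that uses policies $\pi_1,\dots,\pi_T$ has regret

$$\mathrm{Reg}(T)=TJ^*-\mathbb E\sum_{k=1}^T J(\pi_k).$$

The Bellman backup of a function $V$ on $\mathcal S$ is $\mathcal T_hV(z)=R_h(z)+\int V(s')\,\tau_h(ds'\mid z)$.

### 2.2 MDP Homomorphisms and Symmetries

An MDP homomorphism consists of a state map $f$ and state-dependent action maps onto an abstract MDP. It preserves rewards, and $f$ pushes each transition kernel forward to the corresponding abstract kernel [3, 1].

We consider groups of bijections of $\mathcal Z$ of the form $g(s,a)=(gs,g_sa)$. Thus the relabelling of actions may depend on the state. We write $g_\#$ for the pushforward of a measure.

**Definition 1 (Symmetry).** Such a group $G$ is a *symmetry* if, for all $g\in G$, $z\in\mathcal Z$ and $h\le H$,

$$R_h(gz)=R_h(z),\qquad \tau_h(\cdot\mid gz)=g_\#\tau_h(\cdot\mid z),\qquad g_\#\rho=\rho .$$

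The first two conditions give a homomorphism onto an abstract MDP whose state-action pairs are the orbits $Gz$ [3]. In a finite MDP, the third condition holds for every group when the initial state is uniform.

## 3 Unknown Symmetries in Finite MDPs

We begin with finite spaces, where the result is simplest to state. The proof is in Appendix C.1.

**Theorem 1 (Regret with an Unknown Symmetry).** *Let $\mathcal S$ and $\mathcal A$ be finite, and fix $N$ candidate groups, $C\ge1$ and $T\ge1$. There is an algorithm with the following property. If some candidate is a symmetry and each of its orbits in $\mathcal Z$ has at least $|\mathcal Z|/C$ elements, then*

$$\mathrm{Reg}(T)\le 9H^2\sqrt{C\,T\log\big(1+2N|\mathcal S|^2|\mathcal A|\big)} .$$

For comparison, the worst-case regret in an MDP with $C$ state-action pairs is at least of order $\sqrt{H^3CT}$ for large $T$ [17].

As an example, let $\mathcal S=\mathbb F_2^n$, and let the MDP be invariant under translation by an unknown subspace of codimension $j$. Then $N\le 2^{n^2}$ and $C=2^j|\mathcal A|$. The regret is linear in $n$, although there are $2^n$ states.

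The difficulty is that the policy suggested by a wrong candidate is not invariant under the true group. It can steer the system into a tiny part of an orbit, where the data may refute that candidate alone. For instance, if the action at step $h$ decides whether to flip bit $h$, then all translations are symmetries and $C=2$. Yet a policy can drive the uniform distribution to any single state, so the coverability coefficient of [14] is at least $2^n$. Estimating the full transition kernel is also too expensive, since a symmetric kernel can have about $C|\mathcal S|$ free parameters.

## 4 Unknown Symmetries in Continuous MDPs

Now let $\mathcal S$ and $\mathcal Z$ be compact metric spaces. We assume that Bellman backups preserve Lipschitz continuity, with known constants at most $L$. The agent knows a compact group $\Gamma$ of isometries of $\mathcal Z$, a $\Gamma$-invariant probability measure $\mu$ on $\mathcal Z$, and a family $\mathcal G$ of closed subgroups of $\Gamma$. The precise conditions are in Appendix B. The measure $\mu$ serves only to measure volume, and the agent receives no transitions sampled from it.

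We measure the error of a symmetry as in the lax bisimulation metric [4], by a reward term and a Kantorovich term $W_1$.

**Definition 2 (Approximate Symmetry).** A group $G$ is a *$\zeta$-symmetry* if, for all $g\in G$, $z\in\mathcal Z$ and $h\le H$,

$$|R_h(gz)-R_h(z)|+L\,W_1\big(\tau_h(\cdot\mid gz),\,g_\#\tau_h(\cdot\mid z)\big)\le\zeta,\qquad L\,W_1(g_\#\rho,\rho)\le\zeta .$$

The size of an orbit is replaced by the volume of a tube around it.

**Definition 3 (Thin Point).** Let $O_\delta(G,z)=\{x\in\mathcal Z:\operatorname{dist}(x,Gz)\le\delta\}$. Given $\delta$ and $C$, a point $z$ is *thin* for $G$ if $\mu(O_\delta(G,z))<1/C$. For a policy $\pi$, let

$$\omega(G,\pi)=\sum_{h=1}^H\mathbb P_\pi(z_h\text{ is thin for }G).$$

### 4.1 Regret Bound

Fix a resolution $\delta>0$; for finite spaces we also allow $\delta=0$. Choose finite $\delta$-nets $\mathcal Z_\delta\subseteq\mathcal Z$, $\mathcal S_\delta\subseteq\mathcal S$ and $\mathcal G_\delta\subseteq\mathcal G$, the last one for the Hausdorff distance. Put

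$$\Lambda=\log\big(1+2|\mathcal G_\delta||\mathcal Z_\delta||\mathcal S_\delta|\big). \tag{1}$$

**Theorem 2 (Regret in Continuous MDPs).** *For every $\delta$, $C\ge1$, $\zeta\ge0$ and $T\ge1$ there is an algorithm such that, for every $\zeta$-symmetry $G\in\mathcal G$ and every policy $\pi$,*

$$TJ(\pi)-\mathbb E\sum_{k=1}^TJ(\pi_k)\le 9H^2\sqrt{CT\Lambda}+2HT(\zeta+8L\delta)+HT\,\omega(G,\pi).$$

The proof, in Appendix C.2, combines the two theorems of Section 5. The approximation error $\zeta$ is not multiplied by any function of $C$. Thin orbits, such as the fixed points of a rotation, matter only to the extent that $\pi$ visits them.

### 4.2 Rates for Arbitrary Closed Subgroups

We now take $\mathcal G$ to be the family of *all* closed subgroups of $\Gamma$. Suppose that, for $\delta\in(0,1]$, every subset of $\mathcal Z$ or $\Gamma$ with pairwise distances greater than $\delta$ has at most $(c_1/\delta)^D$ points, where $c_1\ge2$ and $D\ge1$. We say that the orbits of $G$ have *codimension $d$ with constant $c_0$* if

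$$\mu\big(O_\delta(G,z)\big)\ge\delta^d/c_0\qquad\text{for all }z\in\mathcal Z\text{ and }\delta\in(0,1]. \tag{2}$$

Below, $\widetilde O$ hides absolute constants and powers of $\log(c_1DT)$.

**Theorem 3 (Rates in the Quotient Dimension).** *Suppose that some closed subgroup $G$ of $\Gamma$ is a symmetry and satisfies (2), and let $T\ge2$.*

*(a) An algorithm that is given $d$ and $c_0$, but not $G$, achieves*

$$\mathrm{Reg}(T)=\widetilde O\Big(\big(H^2D\sqrt{c_0}+HL\big)\,T^{\frac{d+1}{d+2}}\Big).$$

*(b) An algorithm that is given none of $G$, $d$, $c_0$ uses $O(T\log^2T)$ episodes and returns a policy $\hat\pi$ such that, for all $\delta\in[1/T,1]$,*

$$J^*-\mathbb E J(\hat\pi)\le\widetilde O\Big(H^2D\sqrt{c_0\delta^{-d}/T}\Big)+32HL\delta .$$

The proof, in Appendix C.3, covers the closed subgroups by rounding short lists of generators. For $d\ge1$ and small $\varepsilon$, part (b) gives expected suboptimality $\varepsilon$ after $\widetilde O\big(c_0H^4D^2(64HL/\varepsilon)^d\,\varepsilon^{-2}\big)$ episodes.

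For example, let the states and actions together consist of $D$ angles, so that $\mathcal Z=(\mathbb R/\mathbb Z)^D$ with the maximum metric, and let $\Gamma$ be the group of translations. Every closed subgroup of dimension $D-d$ satisfies (2) with $c_0=1$ (Appendix C.3). The ambient dimension therefore leaves the exponent and becomes a linear factor in the regret.

The exponent in (a) cannot be improved even if $G$ is known. With $H=1$, the problem contains $d$-dimensional Lipschitz bandits, whose minimax regret is $\Omega(T^{(d+1)/(d+2)})$ [19].

## 5 Homomorphic Exponential Weights

Our algorithm rests on one observation. Apply a uniformly random element of the true group to a trajectory. The law of each resulting transition is a mixture of uniform measures on orbits of transitions. The mixture weights are unknown, but the components depend only on the group, so they can be listed in advance for every candidate. We run exponential weights on this list.

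### 5.1 Templates and Certificates

**Definition 4 (Templates).** A *template* is a measure $\nu$ of mass at most one on triples $(v,b,s')\in\mathcal Z_\delta\times\{0,1\}\times\mathcal S$, which represent a state-action pair, a reward and a next state. We write $\nu(v)$ for its first marginal. A finite family $(\nu_e)_{e\in\mathcal E}$ has *capacity at most $C$* if

$$\sum_{v\in\mathcal Z_\delta}c(v)\le C,\qquad\text{where } c(v)=\max_{e\in\mathcal E}\nu_e(v).$$

Let $\mathcal V_h$ be the set of $L_h$-Lipschitz functions from $\mathcal S$ to $[0,H-h+1]$, with $L_h$ as in Appendix B. In particular $\mathcal V_{H+1}=\{0\}$. Let $\sigma(v)$ be the state component of $v$.

**Definition 5 (Certificate).** A family of templates *certifies the value $J$ with tolerance $\beta\ge0$* if there are distributions $u_1,\dots,u_H$ on $\mathcal E$ whose mixtures $\bar\nu_h=\sum_eu_h(e)\nu_e$ satisfy the following for every choice of $V_h\in\mathcal V_h$, $h\le H+1$:

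$$\int\mathbf 1\{v=v_0\}\big(b+V_{h+1}(s')-\mathcal T_hV_{h+1}(v_0)-\beta\big)\,d\bar\nu_h\le0\quad\text{for all }h\le H,\ v_0\in\mathcal Z_\delta, \tag{3}$$

$$\sum_{h=1}^H\int\big(b+V_{h+1}(s')-V_h(\sigma(v))\big)\,d\bar\nu_h\ \ge\ J-\int V_1\,d\rho . \tag{4}$$

Condition (3) says that the mixture overestimates no Bellman backup by more than $\beta$. Condition (4) says that the mixtures behave like a flow that starts from $\rho$ and collects reward $J$. No individual template has to be correct.

**Theorem 4 (Orbit Certificates).** *Given $\delta$ and $C\ge1$, there is a family of templates, independent of the MDP, with capacity at most $C$ and with $\log|\mathcal E|\le\Lambda$ for $\Lambda$ in (1). For every $\zeta$-symmetry $G\in\mathcal G$ and every policy $\pi$, it certifies the value $J(\pi)-H\beta-H\omega(G,\pi)$ with tolerance $\beta=\zeta+8L\delta$.*

The proof, in Appendix C.4, averages transitions over Haar measure and spreads their first component over a tube.

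### 5.2 The Algorithm

*Homomorphic Exponential Weights* (HEW) takes a family of templates, a capacity bound $C\ge1$, a number $\Lambda>0$ with $\Lambda\ge\log|\mathcal E|$, a tolerance $\beta$, and $T$. It sets

$$\eta=\sqrt{\Lambda/(20H^2CT)}$$

and keeps a distribution $p_h$ on $\mathcal E$ for each step, initially uniform. Every episode has three phases.

**Planning.** Set $V_{H+1}=0$ and proceed for $h=H,\dots,1$. Let $q_{h,e}(v)$ be the conditional mean of $b+V_{h+1}(s')$ given $v$ under $\nu_e$, or $0$ if $\nu_e(v)=0$. Where $c(v)>0$, compute

$$m_h(v)=\sum_ep_h(e)\nu_e(v),\qquad F_h(v)=\frac{\sum_ep_h(e)\nu_e(v)q_{h,e}(v)}{m_h(v)},\qquad B_h(v)=\frac{18\eta H^2c(v)}{m_h(v)},$$

and put $Q_h(v)=\max\{0,F_h(v)-B_h(v)\}$. Where $c(v)=0$, put $Q_h(v)=0$. Then define

$$V_h(s)=\max\Big\{0,\ \max_{a\in\mathcal A,\ v\in\mathcal Z_\delta}\big[Q_h(v)-L_h\operatorname{dist}((s,a),v)\big]\Big\}. \tag{5}$$

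**Acting.** At $s_h$, choose a pair $(a_h,v_h)$ that attains the inner maximum in (5), and play $a_h$. After observing $r_h$ and $s_{h+1}$, set

$$y_h=r_h+V_{h+1}(s_{h+1})+L_h\operatorname{dist}(z_h,v_h)+\beta .$$

Call step $h$ *active* if $V_h(s_h)>0$.

**Updating.** Give each template a gain and a loss,

$$\psi_h(e)=\int\big(b+V_{h+1}(s')-Q_h(v)\big)\,d\nu_e,\qquad \ell_h(e)=\frac{\nu_e(v_h)}{m_h(v_h)}\big(q_{h,e}(v_h)-y_h\big),$$

except that $\ell_h=0$ if the step is inactive. Multiply $p_h(e)$ by $\exp\big(\eta(\psi_h(e)-\ell_h(e))\big)$ and normalize.

The gain drives exploration, because it favors templates that promise more than the current plan. The loss penalizes templates that overpredict the observed transition. Its importance weight is large at points to which the current mixture gives little mass, and the penalty $B_h$ pays exactly for this. The penalty is inexpensive because $\sum_vm_h(v)B_h(v)\le18\eta H^2C$ for any weights. As a result, the analysis needs no control over where the agent's own trajectories go.

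**Theorem 5 (Regret of HEW).** *If the templates have capacity at most $C$ and certify $J$ with tolerance $\beta$, then*

$$TJ-\mathbb E\sum_{k=1}^TJ(\pi_k)\le9H^2\sqrt{CT\Lambda}+H\beta T .$$

The proof, in Appendix C.5, compares $p_h$ with $u_h$ and telescopes over the steps. It uses no confidence sets and no union bound over value functions. This is why the bound has no lower-order term that grows faster in $C$, a term that would spoil the exponent in Theorem 3.

## 6 Lower Bounds

We now ask whether the rate in Theorem 1 can be improved and whether its conditions are needed. Each statement below means that every algorithm has the stated regret on some MDP in the family. The proofs are in Appendix C.6.

**Theorem 6 (Lower Bounds).**

1. *For integers $C\ge2$, $n\ge1$ and $T\ge Cn$, there is a family with $H=1$, $n$ states, $C$ actions and $N\le C^n$ candidates that satisfies the hypotheses of Theorem 1, with $\mathrm{Reg}(T)\ge\sqrt{CnT}/32$.*
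2. *For $N\ge2$, there is a family with $H=1$, one state, $N$ actions and $N$ candidate symmetries, each having two orbits, with $\mathrm{Reg}(T)\ge T/2$ for $T\le N/2$.*
3. *There is a family with $2^{H+2}$ states, two actions, $2^H$ candidates and $C=4$ that satisfies all hypotheses of Theorem 1 except invariance of $\rho$, with $\mathrm{Reg}(T)\ge T/2$ for $T\le2^{H-1}$.*
4. *The bound in part 3 also holds with horizon $H+1$ and a uniform initial state, if the candidates are homomorphisms onto two-state MDPs with fibers of equal size, in place of symmetries.*

**The rate is tight for a fixed horizon.** On the family in part 1, Theorem 1 gives $O(\sqrt{CnT\log C})$. The lower bound is at least $\frac1{32}\sqrt{CT\log N/\log C}$. An agent that knows the group faces only a $C$-armed bandit.

**The size of the orbits matters.** Part 2 shows that $C$ cannot be replaced by the number of orbits when their sizes differ.

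**The invariant start and the group structure both matter.** By parts 3 and 4, removing either one can make the number of episodes exponential in the horizon.

## 7 Related Work

**Known Symmetries.** Symmetries were related to MDP homomorphisms by Ravindran and Barto [3], built into networks by van der Pol et al. [5], and treated in continuous spaces in [1, 2]. Cioba et al. [6] prove regret bounds for invariant kernels and for tabular data augmentation. Mazouz et al. [7] prove upper and lower sample complexity bounds. In both works the group is given. Without symmetry, the optimal exponent for Lipschitz MDPs is attained by adaptive discretization [18].

**Unknown Symmetries.** The closest work is that of Tran et al. [10] on linear bandits with a hidden permutation group. They obtain regret of order $T^{2/3}$ for restricted families of groups and an exploratory set of arms, and of order $\sqrt T$ under a separation condition. They also show that a small number of orbits does not suffice, and part 2 of Theorem 6 is an elementary instance of this. Pesquerel et al. [11] use a lower bound on the size of hidden classes of equivalent arms. Adaptation to unknown finite groups has been proved for regression [12] and system identification [13].

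**Learning Abstractions.** Ortner et al. [8] select among general state representations at a cost polynomial in their number. Modi et al. [9] show that selection among exponentially many abstractions can be intractable, and parts 3 and 4 of Theorem 6 adapt the standard hidden-path argument behind such results. Logarithmic dependence on the class is possible in Block MDPs [16], where the observation is drawn afresh from the abstract state at each step. In a symmetric MDP, the position within an orbit persists and can be controlled. Other general guarantees use Bellman completeness together with coverability [14] or with a reference distribution generated by a policy [15].

**Techniques.** HEW borrows importance-weighted exponential weights from adversarial bandits [20] and an optimistic gain from feel-good Thompson sampling [21]. Online learning of occupancy measures on transitions appears in [22]. Equation (5) is the classical Lipschitz envelope [25], and Lemma 2 below is a metric version of the cube argument of Babai and Szemerédi [23]. Our additions are the use of orbits of transitions as experts and the balance between their gains, their losses and the penalty $B_h$.

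## 8 Conclusion

An agent can exploit an unknown symmetry at essentially the rate it would achieve if the symmetry were given, provided that the initial distribution is invariant and the relevant orbits are not thin. This holds for finite and continuous MDPs, and the agent never has to identify the group. Our dependence on the horizon exceeds the tabular lower bound by a factor $\sqrt H$. The algorithm also keeps one weight per template, so its running time is polynomial in the sizes of the nets rather than in their logarithms. Closing the gap in $H$ and finding efficient implementations for structured families of groups remain open.

## A Mathematical Tools

We use three standard facts.

- A compact group has a Haar probability measure that is invariant under left and right multiplication.
- The integrals of an $L$-Lipschitz function under two probability measures differ by at most $L$ times their $W_1$ distance.
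- A continuous function on a product of two compact metric spaces has a Borel selection of maximizers in its second argument [24, Theorem 18.19]. All maximizers and nearest points below are chosen in this way.

**Lemma 1 (Exponential Weights).** *Let $p^1$ be uniform on $\mathcal E$, and let $p^{k+1}(e)\propto p^k(e)\exp(\eta x^k(e))$ with $|\eta x^k(e)|\le1$. For every distribution $u$ on $\mathcal E$,*

$$\sum_{k=1}^T\langle u-p^k,x^k\rangle\le\frac{\log|\mathcal E|}{\eta}+\eta\sum_{k=1}^T\langle p^k,(x^k)^2\rangle .$$

*Proof.* Let $W=|\mathcal E|^{-1}\sum_e\exp\big(\eta\sum_kx^k(e)\big)$. Keeping only the largest term gives $\log W\ge\eta\sum_k\langle u,x^k\rangle-\log|\mathcal E|$. Also $\log W=\sum_k\log\langle p^k,\exp(\eta x^k)\rangle$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, each summand is at most $\eta\langle p^k,x^k\rangle+\eta^2\langle p^k,(x^k)^2\rangle$. ∎

**Lemma 2 (Covering the Subgroups).** *Let $\Gamma$ be a compact group with a bi-invariant metric. Let $P(\delta)$ be the largest size of a subset with pairwise distances greater than $\delta$, and let $j=\max\{1,\lfloor\log_2P(\delta/2)\rfloor\}$. Every family of closed subgroups contains a Hausdorff $\delta$-net of size at most $P(\delta/(8j))^j$.*

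*Proof.* Fix a group $G$ in the family and start with $K=\{1\}$. While some $g\in G$ has distance greater than $\delta/2$ from $K^{-1}K$, replace $K$ by $K\cup Kg$. For $x,y\in K$ we have $\operatorname{dist}(x,yg)=\operatorname{dist}(y^{-1}x,g)>\delta/2$. Hence each step doubles $|K|$ and keeps its pairwise distances greater than $\delta/2$. The process therefore stops within $j$ steps.

Pad the chosen elements with identities to obtain $g_1,\dots,g_j\in G$. Every element of $G$ is within $\delta/2$ of a word of length at most $2j$ in these elements and their inverses.

Round each $g_i$ to a fixed $\delta/(8j)$-net of $\Gamma$ with at most $P(\delta/(8j))$ points. If two groups give the same rounded tuple, their corresponding generators are within $\delta/(4j)$. By bi-invariance their corresponding words are within $\delta/2$, so the groups are within Hausdorff distance $\delta$. Keep one group for each tuple that occurs. ∎

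## B Assumptions and Conditions

**Condition 1 (Spaces).** The spaces $\mathcal S$ and $\mathcal A$ are compact metric spaces. The metric on $\mathcal Z$ induces the product topology and satisfies

$$\operatorname{dist}(s,s')=\min_{a'}\operatorname{dist}\big((s,a),(s',a')\big)\qquad\text{for all }s,s',a .$$

The usual product metrics have this property. It implies that $\sigma$ is 1-Lipschitz.

**Condition 2 (Regularity).** The agent knows constants $L_1,\dots,L_H\le L$ such that $\mathcal T_hV$ is $L_h$-Lipschitz on $\mathcal Z$ for every $V\in\mathcal V_{h+1}$. We set $L_{H+1}=0$.

Condition 2 holds for finite spaces with the discrete metric, with $L_h=H$. It also holds if $R_h$ is $\lambda_R$-Lipschitz and $z\mapsto\tau_h(\cdot\mid z)$ is $\lambda_\tau$-Lipschitz in either of the following senses:

- in total variation, with $L_h=\lambda_R+H\lambda_\tau$;
- in $W_1$, with $L_h=\lambda_R+\lambda_\tau L_{h+1}$.

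The second case includes deterministic dynamics. There $L$ can grow exponentially with $H$ if $\lambda_\tau>1$.

**Condition 3 (Transformations).** The group $\Gamma$ consists of isometries of $\mathcal Z$ of the form $g(s,a)=(gs,g_sa)$. It is compact for the bi-invariant metric $\operatorname{dist}(g,g')=\max_z\operatorname{dist}(gz,g'z)$. The Borel probability measure $\mu$ is $\Gamma$-invariant.

By Condition 1, each $g\in\Gamma$ also acts isometrically on $\mathcal S$, and $\operatorname{dist}(gs,g's)\le\operatorname{dist}(g,g')$.

## C Proofs

Theorems 1 and 3 follow from Theorem 2, which follows from Theorems 4 and 5. The proofs of Theorems 4 and 5 use only Appendices A and B.

### C.1 Proof of Theorem 1: Regret with an Unknown Symmetry

Use the discrete metric and $L_h=H$. Let $\Gamma$ be the group generated by the candidates, and let $\mu$ be uniform. Apply Theorem 2 with $\delta=\zeta=0$. The tube $O_0(G,z)$ is the orbit $Gz$, so no point is thin for the true group. Also $\Lambda=\log(1+2N|\mathcal S|^2|\mathcal A|)$. Take the supremum over $\pi$. ∎

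### C.2 Proof of Theorem 2: Regret in Continuous MDPs

Run HEW with the templates of Theorem 4 and $\beta=\zeta+8L\delta$. Apply Theorem 5 with $J=J(\pi)-H\beta-H\omega(G,\pi)$ and rearrange. ∎

### C.3 Proof of Theorem 3: Rates in the Quotient Dimension

A maximal $\delta$-separated subset of $\mathcal Z$ is a $\delta$-net, and its image under $\sigma$ is a $\delta$-net of $\mathcal S$. For $\delta\in[1/T,1]$, Lemma 2 applies with $j=O(D\log(c_1T))$. Hence

$$\Lambda=O\big(D^2\log^2(c_1DT)\big).$$

**Part (a).** Apply Theorem 2 with $\zeta=0$, $\delta=T^{-1/(d+2)}$ and $C=c_0\delta^{-d}$. By (2), no point is thin. Therefore

$$\mathrm{Reg}(T)\le\big(9H^2\sqrt{c_0\Lambda}+16HL\big)\,T^{(d+1)/(d+2)} .$$

**Part (b).** For all integers $0\le i,i'\le\lceil\log_2T\rceil$, run the algorithm of Theorem 2 for $T$ episodes with $\zeta=0$, resolution $2^{-i}$ and $C=2^{i'}$. Let $n=O(\log^2T)$ be the number of runs. For each run, form the policy that follows one of its $T$ policies chosen uniformly at random, and evaluate it on $T$ fresh episodes. Return the policy with the highest average return.

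Fix $\delta\in[1/T,1]$. If $c_0\delta^{-d}>T$, the claimed bound exceeds $H$ and there is nothing to prove. Otherwise some run has resolution in $[\delta,2\delta]$ and $C\in[c_0\delta^{-d},2c_0\delta^{-d}]$. No point is thin in this run, so its policy has expected suboptimality at most

$$9H^2\sqrt{2c_0\delta^{-d}\Lambda/T}+32HL\delta .$$

By Hoeffding's lemma, each evaluation error is sub-Gaussian with variance proxy $H^2/(4T)$. The selection loses at most twice the largest absolute error. In expectation this is at most $H\sqrt{2\log(2n)/T}$, which is absorbed in the $\widetilde O$ term. ∎

**The torus example.** Let $\mu$ be Lebesgue measure on $\mathcal Z=(\mathbb R/\mathbb Z)^D$. The packing condition holds with $c_1=2$. Let $G$ be a closed subgroup of dimension $D-d$. Choose $d$ coordinates whose span is complementary to the Lie algebra of $G$, and let $K$ be the corresponding coordinate torus. The quotient map $K\to\mathcal Z/G$ is a surjective homomorphism, so it maps Haar measure to Haar measure. The ball of radius $\delta$ in $K$ has measure $\min\{1,2\delta\}^d\ge\delta^d$, and its image has at least this measure. The tube $O_\delta(G,z)$ contains a translate of the preimage in $\mathcal Z$ of that image. This proves (2) with $c_0=1$.

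### C.4 Proof of Theorem 4: Orbit Certificates

Write $[z]$ and $[s]$ for nearest points in $\mathcal Z_\delta$ and $\mathcal S_\delta$.

**Construction.** Call a pair $(G',z_0)\in\mathcal G_\delta\times\mathcal Z_\delta$ *admissible* if the tube $O=O_{3\delta}(G',z_0)$ has $\mu(O)\ge1/C$. For an admissible pair, define two independent random variables.

- Draw $x\sim\mu(\cdot\mid O)$, and let $w$ be a point of the orbit $G'x$ nearest to $z_0$. Since $G'$ acts by isometries, $\operatorname{dist}(w,z_0)=\operatorname{dist}(x,G'z_0)\le3\delta$.
- Draw $g$ from the Haar measure of $G'$.

For $b\in\{0,1\}$ and $s_0\in\mathcal S_\delta$, the template with index $e=(G',z_0,b,s_0)$ is the law of

$$\big([gw],\ b,\ gs_0\big).$$

We add the zero measure as one further template. Then $\log|\mathcal E|\le\Lambda$.

**Capacity.** Given $x$, the point $gw$ has the same law as $gx$, by right invariance of Haar measure. Both $\mu$ and $O$ are $G'$-invariant, so $gx$ has law $\mu(\cdot\mid O)$. Therefore $\nu_e(v)\le C\,\mu\{z:[z]=v\}$ for every $e$ and $v$. Summing over $v$ gives $\sum_vc(v)\le C$.

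**The mixtures.** Fix a $\zeta$-symmetry $G\in\mathcal G$, a policy $\pi$, and $G'\in\mathcal G_\delta$ within Hausdorff distance $\delta$ of $G$. The triangle inequality gives $O_\delta(G,z)\subseteq O_{3\delta}(G',[z])$. Hence $(G',[z])$ is admissible whenever $z$ is not thin for $G$.

Draw a trajectory of $\pi$ and an independent Haar-distributed $g\in G'$. Given these, draw the following independently for each $h$:

- a Bernoulli variable $b_h$ with mean $R_h(z_h)$;
- if $z_h$ is not thin, a point $w_h$ distributed as $w$ for the pair $(G',[z_h])$.

Let $e_h=(G',[z_h],b_h,[s_{h+1}])$ if $z_h$ is not thin, and let $e_h$ index the zero template otherwise. Define $u_h$ to be the law of $e_h$. Put $\hat z_h=[gw_h]$ and $\hat s_{h+1}=g[s_{h+1}]$. By construction, $\bar\nu_h$ is the law of $(\hat z_h,b_h,\hat s_{h+1})$ restricted to the event that $z_h$ is not thin. On this event,

$$\operatorname{dist}(\hat z_h,gz_h)\le\delta+3\delta+\delta=5\delta,\qquad \operatorname{dist}(\hat s_{h+1},gs_{h+1})\le\delta . \tag{6}$$

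Let $g_0$ be an element of $G$ nearest to $g$, so that $\operatorname{dist}(g,g_0)\le\delta$.

**Condition (3).** Fix $V\in\mathcal V_{h+1}$, and condition on $(z_h,g,w_h)$ with $z_h$ not thin. This determines $\hat z_h$, while $b_h$ still has mean $R_h(z_h)$ and $s_{h+1}$ still has law $\tau_h(\cdot\mid z_h)$. Thus

$$
\begin{aligned}
\mathbb E\big[b_h+V(\hat s_{h+1})\mid z_h,g,w_h\big]
&\le R_h(z_h)+\int V(g_0s')\,\tau_h(ds'\mid z_h)+2L\delta\\
&\le\mathcal T_hV(g_0z_h)+\zeta+2L\delta\\
&\le\mathcal T_hV(\hat z_h)+\zeta+8L\delta .
\end{aligned}
$$

The first line uses (6), and the second uses Definition 2. The third uses Condition 2 and $\operatorname{dist}(\hat z_h,g_0z_h)\le6\delta$. Multiplying by the indicator that $z_h$ is not thin and $\hat z_h=v_0$, and taking expectations, proves (3).

**Condition (4).** Let $X_h=b_h+V_{h+1}(gs_{h+1})-V_h(gs_h)$, and note that $X_h\le H$. If $z_h$ is not thin, (6) gives

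$$b_h+V_{h+1}(\hat s_{h+1})-V_h(\sigma(\hat z_h))\ge X_h-6L\delta .$$

The $h$-th integral in (4) is therefore at least $\mathbb EX_h-6L\delta-H\,\mathbb P(z_h\text{ is thin})$. The $X_h$ telescope, so

$$\sum_{h=1}^H\mathbb EX_h=J(\pi)-\mathbb EV_1(gs_1).$$

Since $g$ is independent of $s_1$, Definition 2 gives

$$\mathbb EV_1(gs_1)\le\mathbb EV_1(g_0s_1)+L\delta\le\int V_1\,d\rho+\zeta+L\delta .$$

Hence the left side of (4) is at least $J(\pi)-\int V_1\,d\rho-\zeta-(6H+1)L\delta-H\omega(G,\pi)$. Finally, $\zeta+(6H+1)L\delta\le H\beta$. ∎

### C.5 Proof of Theorem 5: Regret of HEW

Taking all $V_h=0$ in (4) shows that $J\le H$. The claim is thus trivial if $\beta>H$ or $\Lambda>5CT$. We may therefore assume $\beta\le H$ and $\eta\le1/(2H)$. We omit the episode index, and write $I_h$ for the indicator that step $h$ is active. A term multiplied by $I_h$ is zero when the step is inactive.

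**Step 1: properties of the plan.** We show by backward induction that $V_h\in\mathcal V_h$. If $V_{h+1}\in\mathcal V_{h+1}$, then $q_{h,e}$, $F_h$, $Q_h$ and $V_h$ take values in $[0,H-h+1]$. Let $(a,v)$ attain the inner maximum in (5) at $s$. For any $s'$, Condition 1 gives $a'$ with $\operatorname{dist}((s,a),(s',a'))=\operatorname{dist}(s,s')$. Using $(a',v)$ at $s'$ shows that $V_h(s')\ge V_h(s)-L_h\operatorname{dist}(s,s')$, which completes the induction.

Equation (5) also gives

$$Q_h(v)\le V_h(\sigma(v))\qquad\text{for all }v\in\mathcal Z_\delta. \tag{7}$$

At an active step, $V_h(s_h)=Q_h(v_h)-L_h\operatorname{dist}(z_h,v_h)>0$. Hence $m_h(v_h)>0$, and

$$Q_h(v_h)=F_h(v_h)-B_h(v_h),\qquad B_h(v_h)\le H,\qquad L_h\operatorname{dist}(z_h,v_h)\le H. \tag{8}$$

In particular, $y_h\in[0,3H]$ and $|q_{h,e}(v_h)-y_h|\le3H$ at an active step.

**Step 2: gains and losses.** We have $|\psi_h(e)|\le H$. By (8),

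$$\eta|\ell_h(e)|\le I_h\,\frac{3\eta H\,c(v_h)}{m_h(v_h)}=I_h\,\frac{B_h(v_h)}{6H}\le\frac16 .$$

Thus $|\eta(\psi_h-\ell_h)|\le1$, as Lemma 1 requires. Since $\sum_ep_h(e)\nu_e(v)^2\le c(v)m_h(v)$,

$$\eta\big\langle p_h,(\psi_h-\ell_h)^2\big\rangle\le2\eta H^2+I_h\,\frac{18\eta H^2c(v_h)}{m_h(v_h)}=2\eta H^2+I_hB_h(v_h). \tag{9}$$

The averages under $p_h$ satisfy

$$\langle p_h,\ell_h\rangle=I_h\big(F_h(v_h)-y_h\big), \tag{10}$$

$$\langle p_h,\psi_h\rangle=\sum_{v:\,c(v)>0}m_h(v)\big(F_h(v)-Q_h(v)\big)\le\sum_{v:\,c(v)>0}m_h(v)B_h(v)\le18\eta H^2C. \tag{11}$$

Apply Lemma 1 at step $h$ with $x=\psi_h-\ell_h$ and the distribution $u_h$ of the certificate. Substituting (9)–(11) and using $C\ge1$ gives, for every realization,

$$\sum_{k=1}^T\Big[\langle u_h,\psi_h\rangle-\langle u_h,\ell_h\rangle+I_h\big(F_h(v_h)-B_h(v_h)-y_h\big)\Big]\le\frac\Lambda\eta+20\eta H^2CT\le9H\sqrt{CT\Lambda}. \tag{12}$$

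We now bound the three terms on the left from below.

**Step 3: the gain of the certificate.** By (7) and (4), in every episode,

$$\sum_{h=1}^H\langle u_h,\psi_h\rangle\ge J-\int V_1\,d\rho . \tag{13}$$

**Step 4: the loss of the certificate.** Condition on everything up to and including the choice of $(a_h,v_h)$. The function $V_{h+1}$ was fixed before the episode began. By Condition 2, the conditional mean of $y_h$ is

$$\mathcal T_hV_{h+1}(z_h)+L_h\operatorname{dist}(z_h,v_h)+\beta\ \ge\ \mathcal T_hV_{h+1}(v_h)+\beta .$$

At an active step,

$$\langle u_h,\ell_h\rangle=\frac1{m_h(v_h)}\int\mathbf 1\{v=v_h\}\big(b+V_{h+1}(s')-y_h\big)\,d\bar\nu_h ,$$

so (3) shows that its conditional mean is nonpositive. At an inactive step it is zero. It is bounded by Step 2, and hence

$$\mathbb E\langle u_h,\ell_h\rangle\le0. \tag{14}$$

**Step 5: the observed trajectory.** At every step,

$$I_h\big(F_h(v_h)-B_h(v_h)-y_h\big)\ge V_h(s_h)-r_h-V_{h+1}(s_{h+1})-\beta .$$

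At an active step this is an equality, by (8) and the definition of $y_h$. At an inactive step the left side is zero, and the right side is nonpositive because $V_h(s_h)=0$. Summing over $h$ gives

$$\mathbb E\Big[\sum_{h=1}^HI_h\big(F_h(v_h)-B_h(v_h)-y_h\big)\ \Big|\ \text{earlier episodes}\Big]\ge\int V_1\,d\rho-J(\pi_k)-H\beta . \tag{15}$$

**Step 6: conclusion.** Sum (12) over $h$, take expectations, and insert (13)–(15). The terms $\int V_1\,d\rho$ cancel in each episode, leaving

$$\mathbb E\sum_{k=1}^T\big(J-J(\pi_k)-H\beta\big)\le9H^2\sqrt{CT\Lambda}. \qquad∎$$

### C.6 Proof of Theorem 6: Lower Bounds

**Part 1.** Let $\mathcal S=\mathbb Z_n$ and $\mathcal A=\mathbb Z_C$. The initial state is uniform, and the transition leaves the state unchanged. Put $\Delta=\frac18\sqrt{Cn/T}\le\frac18$. For $\theta\in\mathbb Z_C^n$, the reward is Bernoulli with mean $\frac12+\Delta\mathbf 1\{a=\theta(s)\}$. The maps

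$$(s,a)\mapsto\big(s+t,\ a+\theta(s+t)-\theta(s)\big),\qquad t\in\mathbb Z_n,$$

form a symmetry $G_\theta$. Its orbits are the $C$ level sets of $a-\theta(s)$, which have equal size.

Draw $\theta$ uniformly, fix a state $s$, and condition on the sequence of initial states. Let $T_s$ be the number of episodes that start at $s$, and let $Y_s$ count those in which $\theta(s)$ is played. Let $\mathbb E_0$ refer to the modified problem in which all rewards at $s$ have mean $\frac12$. This problem does not depend on $\theta(s)$.

The relative entropy of $\mathrm{Ber}(\frac12)$ with respect to $\mathrm{Ber}(\frac12+\Delta)$ is at most $4\Delta^2$. The chain rule and Pinsker's inequality therefore give

$$\mathbb E_\theta Y_s\le\mathbb E_0Y_s+T_s\Delta\sqrt{2\,\mathbb E_0Y_s}.$$

By Jensen's inequality, the average of the right side over $\theta(s)$ is at most $T_s/C+\Delta T_s^{3/2}\sqrt{2/C}$. Since $T\ge n$, we have $\mathbb ET_s^2\le2(T/n)^2$, so Cauchy–Schwarz gives $\mathbb ET_s^{3/2}\le\sqrt2\,(T/n)^{3/2}$. Hence

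$$\mathbb EY_s\le\frac Tn\Big(\frac1C+2\Delta\sqrt{\frac{T}{Cn}}\Big)\le\frac{3T}{4n}.$$

The average regret is $\Delta\big(T-\sum_s\mathbb EY_s\big)\ge\Delta T/4=\sqrt{CnT}/32$.

**A common argument for parts 2–4.** Suppose there are $N$ instances, indexed by distinct action sequences $\theta$. Suppose an episode has return one if its actions equal $\theta$ and zero otherwise, and that the observed states carry no information about $\theta$. Draw $\theta$ uniformly. Until its first success, the agent behaves as it would if all rewards were zero. It therefore succeeds within $T$ episodes with probability at most $T/N$. For $T\le N/2$ its expected total reward is at most $T/2$, while $J^*=1$. So its regret is at least $T/2$ on some instance.

**Part 2.** Use one state, $N$ actions, and reward $\mathbf 1\{a=\theta\}$. The permutations of the actions that fix $\theta$ form a symmetry with two orbits. The common argument applies.

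**Part 3.** Let $M=2^{H+1}$, $\mathcal S=\{0,1\}\times\mathbb Z_M$ and $\mathcal A=\{0,1\}$. Encode a binary word $w$ by

$$\operatorname{code}(w)=\sum_{i\le|w|}(1+w_i)2^{i-1}.$$

The words of length $h$ receive distinct codes in $[2^h-1,\,2^{h+1}-2]$. Hence all words of length at most $H$ have distinct codes in $\mathbb Z_M$.

For $\theta\in\{0,1\}^H$, let $o_\theta(x)$ be the indicator that $x$ is the code of a prefix of $\theta$, including the empty prefix. For a state $(i,x)$, put $f=f_\theta(i,x)=i\oplus o_\theta(x)$. The pair $(f,x)$ determines the state. In these coordinates, let action $a$ at step $h$ act by

$$(f,x)\mapsto\big(f\cdot\mathbf 1\{a=\theta_h\},\ x+(1+a)2^{h-1}\big).$$

The reward is $f\cdot\mathbf 1\{a=\theta_H\}$ at step $H$ and zero earlier.

Let $G_\theta$ translate $x$ while fixing $f$ and $a$. It preserves rewards, commutes with the transitions, and has four orbits of equal size in $\mathcal Z$.

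Start at $(i,x)=(0,0)$, where $f=1$. After the actions $w$, we have $x=\operatorname{code}(w)$ and $f=o_\theta(x)$. The observed state is thus $(0,\operatorname{code}(w))$ for every $\theta$. The common argument applies with $N=2^H$.

**Part 4.** Use a uniform initial state, and precede the construction of part 3 by one step with zero reward that sends every state to $(0,0)$. At each step, the reward and the next value of $f_\theta$ depend only on the current value of $f_\theta$ and on the action. Hence $f_\theta$, with the identity on actions, is a homomorphism onto a two-state MDP, and its fibers have equal size. The common argument applies to the last $H$ actions. ∎
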